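# The optimal speed-up from landscape modification in the low-temperature random-field Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape modification runs the Metropolis–Hastings chain on an increasing concave function of the Hamiltonian, described by a function $f$, a threshold $c$ and a penalty $\alpha$. We ask how much the best choice of these parameters gains, with single-spin proposals, for the Ising model in a Gaussian random field on a torus with $N$ sites, at inverse temperature $\beta=\beta_N\to\infty$.

We begin with a constant penalty. In dimensions one and two, at any fixed disorder strength and for $\beta/\sqrt N\to\infty$, the optimal mixing time is $\exp\{(\kappa+o(1))\sqrt N\}$ in probability. The constant $\kappa>0$ is expressed through the zero-temperature density of two-level systems. A square-root landscape attains it, and no fixed non-decreasing transformation of the energy does better.

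We then let the parameters change with time and with the observed trajectory. In every dimension the mixing time is still at least $\exp\{\Omega(\beta\wedge\sqrt N)\}$, whereas every predetermined temperature schedule needs time $\exp\{\Omega(\beta\wedge N)\}$. Both bounds hold with probability arbitrarily close to one. For $\beta\ge N$ in dimensions one and two, landscape modification therefore takes a square root in the exponent of simulated annealing, and it cannot do more.

## 1. Introduction

Landscape modification is a device for sampling from a Gibbs distribution $\mu\propto e^{-\mathcal H}$ with many local modes. One runs the Metropolis–Hastings (MH) chain on a concave function of $\mathcal H$, which lowers the barriers and keeps the bottom of the landscape. Choi and Zhang (2021) study it with a constant penalty and with an annealed one, and state polynomial mixing bounds for the latter. Related energy transformations appear in Catoni (1998) and Choi (2020, 2022). The parameters leave much freedom, so one would like to know the best mixing time that any choice of them achieves in a large system.

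On a fixed finite landscape, optimal annealing rates go back to Catoni (1992). For growing systems, Sasaki (1991) bounds the Metropolis chain from below by comparing densities of states, and Bhatnagar and Randall (2016) prove that tempering is slow for the mean-field Potts model. Chen, Mikulincer, Reichman and Wein (2025) construct independent set instances on which even adaptively chosen temperatures fail. These works concern temperatures, and do not optimize over transformations of the energy. The closest precursor of our mechanism is the heuristic argument of Huse and Fisher (1986). They argue that the cooling of a disordered magnet is limited by *two-level systems*, which are small clusters with two nearly degenerate states separated by a barrier.

We carry out the optimization for the random-field Ising model. Its ground state can be found by a minimum cut, so our lower bounds reflect the method and not the computational hardness of finding that state. There are three results, all for single-spin proposals and $\beta\to\infty$.

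- **The exact exponential rate for a constant penalty.** In dimension $d\le2$ with $\beta/\sqrt N\to\infty$, the best mixing time is $e^{(\kappa+o(1))\sqrt N}$, where
$$\kappa=\pi\sup_{B>0}\sqrt{B\,\nu(B)/3}$$
and $\nu(B)$ is the density of two-level systems with barrier at least $B$ (Theorem 4.1). The lower bound does not use concavity.

- **A lower bound for every annealing rule.** In every dimension, time $e^{\Omega(\beta\wedge\sqrt N)}$ is necessary even when $f$, $c$ and $\alpha$ are chosen with full knowledge of the fields and of the past trajectory (Theorem 5.1). The bound also applies to the self-normalized estimator. It rules out the general polynomial bound stated by Choi and Zhang (Remark 6.1).

- **A separation from simulated annealing.** Every predetermined temperature schedule, monotone or not, needs time $e^{\Omega(\beta\wedge N)}$ (Theorem 6.1). For $d\le 2$ and $\beta/\sqrt N\to\infty$, one fixed modified landscape is thus superpolynomially faster than all of them.

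The formula for $\kappa$ has a heuristic reading. To correct the last system with barrier $B$, the chain must gather energy $B$ in one place while all the other slow systems stay unexcited. That energy could instead be spread among the slow systems, in roughly as many ways as the number $B\nu(B)N$ has partitions into distinct parts. This count is $\exp\{\pi\sqrt{B\nu(B)N/3}\}$ to leading order, and a function of the energy cannot tell the alternatives apart.

Section 2 sets up the chains and defines $\kappa$. Section 3 shows that the low-energy configurations nearly form a product of two-level systems. Sections 4 and 5 treat constant and time-dependent penalties, and Section 6 compares the algorithms.

### 1.1. Notations

The dimension $d$ and the coupling $J>0$ are fixed, and limits are taken as $N\to\infty$. Constants $C,c_0,c_1,\dots$ depend only on $d$ and $J$ unless stated otherwise, and $C$ may change from line to line. The symbols $\mathbb P,\mathbb E$ refer to the random field, and "w.h.p." means with $\mathbb P$-probability tending to one. Distances are in the maximum norm, $\Lambda_\ell(x)$ is the box of radius $\ell$ around $x$, and $\partial A$ is the outer vertex boundary of $A$. The standard Gaussian density is $\varphi$.

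## 2. Preliminaries

Let $\mathbb T=(\mathbb Z/n\mathbb Z)^d$ and $N=n^d$, and let $(h_x)$ be independent standard Gaussians. For $\sigma\in\{-1,1\}^{\mathbb T}$ put
$$U(\sigma)=-J\sum_{x\sim y}\sigma_x\sigma_y-\sum_xh_x\sigma_x .$$
Almost surely there are no ties. Write $\sigma^*$ for the ground state, and set
$$R=U-U(\sigma^*),\qquad Z_b=\sum_\sigma e^{-bR(\sigma)},\qquad \mu_b=e^{-bR}/Z_b .$$
The target is $\mu_\beta$, so $\mathcal H=\beta U$.

Let $D(\sigma)=\{x:\sigma_x\ne\sigma^*_x\}$, and let $e(A)$ be the value of $R$ at the configuration with $D(\sigma)=A$. Then $R(\sigma)$ is the sum of $e(K)$ over the connected components $K$ of $D(\sigma)$.

### 2.1. Metropolis–Hastings on a modified landscape

**Definition 2.1** (Modified chain). For a non-decreasing function $\Phi$, let $\mu^\Phi\propto e^{-\Phi(R)}$. The MH chain for $\mu^\Phi$ moves from $\sigma$ to each $\sigma'$ that differs in one spin at rate $1\wedge\mu^\Phi(\sigma')/\mu^\Phi(\sigma)$. The landscape modifications of Choi and Zhang are
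$$\Phi(R(\sigma))=\int_{\mathcal H_{\min}}^{\mathcal H(\sigma)}\frac{du}{1+\alpha f((u-c)_+)},\tag{2.1}$$
where $\alpha\ge0$, $c\in[\mathcal H_{\min},\mathcal H_{\max}]$, and $f$ is differentiable and non-decreasing with $f(0)=0$.

The function $\Phi$ in (2.1) is increasing and concave. Conversely, a smooth concave $\Phi$ with $\Phi'>0$ and $\Phi(r)=\beta r$ near $0$ has this form: take $\alpha=1$, $c=\mathcal H_{\min}$ and $f(u)=\beta/\Phi'(u/\beta)-1$. We propose each flip at rate one. The rate $1/N$ used by Choi and Zhang multiplies all times by $N$.

**Definition 2.2** (Optimal mixing times). The mixing time of an algorithm $(X_t)$ is
$$t_{mix}=\inf\Big\{t:\ \max_\sigma\|P_\sigma(X_t\in\cdot)-\mu_\beta\|_{TV}\le1/10\Big\}.$$
We denote its infimum over three classes of algorithms as follows.

- $t_{const}$: the chains (2.1) with constant $f,c,\alpha$.
- $t_{adapt}$: the same rates, with $(f_t,c_t,\alpha_t)$ any predictable, possibly randomized, function of the past.
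- $t_{SA}$: the MH rates for $\mu_{b(t)}$, with $b:[0,\infty)\to[0,\infty)$ any measurable function fixed in advance.

In all three classes the choices may depend on the fields.

The MH chain for a positive law $\rho$ has Dirichlet form
$$\mathcal E_\rho(F)=\sum_{\{\sigma,\sigma'\}}\big(\rho(\sigma)\wedge\rho(\sigma')\big)\,(F(\sigma)-F(\sigma'))^2,$$
where the sum is over pairs that differ in one spin. Its spectral gap is $\operatorname{gap}=\inf_F\mathcal E_\rho(F)/\operatorname{Var}_\rho F$. Adding a function of oscillation $K$ to $\log\rho$ changes the gap by a factor of at most $e^K$ (Holley and Stroock, 1987). We also use the standard bounds (Levin and Peres, 2017)
$$e^{-t\operatorname{gap}}\le\max_{\sigma,\sigma'}\|P^t(\sigma,\cdot)-P^t(\sigma',\cdot)\|_{TV},\qquad \|P^t(\sigma,\cdot)-\rho\|_{TV}\le \frac{e^{-t\operatorname{gap}}}{\min\rho}.\tag{2.2}$$

### 2.2. Equilibrium estimates

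Let $\mu^\pm_{\ell,b}$ be the Gibbs measure in $\Lambda_\ell(0)$ with $\pm$ boundary condition. For $b=\infty$ it is the point mass at the ground state.

**Lemma 2.1** (Decay of correlations). *Let $d\le2$. For all $\ell\ge1$ and $b\in(0,\infty]$,*
$$\mathbb E\big[\mu^+_{\ell,b}(\sigma_0=1)-\mu^-_{\ell,b}(\sigma_0=1)\big]\le Ce^{-c_0\ell}.$$

**Proof.** For $d=2$ this is Theorem 1.1 of Aizenman, Harel and Peled (2020), whose constants do not depend on the temperature; see also Ding and Xia (2021). They use balls in the graph distance, and monotonicity in the domain gives boxes.

For $d=1$, reveal two coupled samples from each end inwards until they agree. At a site with $h_x>2J$, both spins can be made $+1$ with conditional probability at least $1/2$. Once there is an agreement on each side of $0$, the conditional laws in between coincide. This gives the bound $2(1-\frac12\mathbb P(h_0>2J))^\ell$. ∎

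**Lemma 2.2** (Entropy). *In every dimension, the entropy $\operatorname{Ent}(\mu_b)=b\mu_b(R)+\log Z_b$ satisfies $\mathbb E\operatorname{Ent}(\mu_b)\le N/b$. In particular $\mathbb E\mu_b(R)\le N/b^2$.*

**Proof.** The entropy is at most the sum of the one-site entropies. The log-odds of $\sigma_x=1$ equal $2b(h_x+y_x)$, with $y_x$ independent of $h_x$. The binary entropy, as a function of the log-odds, has integral $\pi^2/3$. Each site therefore contributes at most $\varphi(0)\pi^2/(6b)<1/b$ in expectation. The last claim follows from $Z_b\ge1$. ∎

**Lemma 2.3** (The unmodified chain). *Let $d\le2$ and $b=b_N\ge1$. W.h.p. the MH chain for $\mu_b$ has inverse gap, and mixing time to $\mu_b$, at most $\exp(Cb\log^dN)$.*

**Proof.** We compare with boxes, as in Martinelli and Olivieri (1994). El Alaoui, Eldan, Gheissari and Piana (2023) give finer bounds at fixed temperature.

Take $\ell=O(\log N)$ so that the bound in Lemma 2.1 is at most $N^{-3}$. W.h.p. all $|h_x|\le\log N$. Without interactions, the chain in $\Lambda_\ell(x)$ is a product chain with gap at least one. With interactions its gap is therefore at least $e^{-Cb\ell^d}$, under either boundary condition. By (2.2) it is within $N^{-2}$ of equilibrium at time $t=\exp(Cb\log^dN)$.

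The rates are attractive, so near $x$ the torus chains lie between the two box chains. Under the monotone coupling, the probability that the torus chains from all starting states have not coalesced by time $t$ is at most $2/N$ plus the sum over $x$ of the differences in Lemma 2.1. This sum has mean at most $N^{-2}$, so it is $o(1)$ w.h.p. The bound on the gap follows from (2.2). ∎

### 2.3. Two-level systems and the constant $\kappa$

Consider a site $x$ in the torus, or in a box of $\mathbb Z^d$ with plus boundary condition. Let $\tau^\pm$ minimize $U$ subject to $\sigma_x=\pm1$. We define three objects, none of which depends on $h_x$.

- $A_x$ is the set on which $\tau^+$ and $\tau^-$ differ.
- $\hat h_x$ is the value of $h_x$ at which $U(\tau^+)=U(\tau^-)$.
- With $h_x$ set to $\hat h_x$, the barrier $B_x$ is the least value of $\max U-U(\tau^-)$ over paths from $\tau^-$ to $\tau^+$ made of single flips in $A_x$.

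The first two are analogues of the critical droplet and critical coupling of Newman and Stein (2000).

At $h_x=\hat h_x$ both $\tau^\pm$ are ground states. For $A\subset A_x$, the costs of flipping $A$ and of flipping $A_x\setminus A$ in $\tau^-$ are then non-negative. Their sum is at most $4J$ times the number of edges between the two sets. Hence
$$B_x\le4dJ|A_x|.\tag{2.3}$$

Now let $d\le2$. Call $y$ *$\ell$-rigid* if the ground state of $\Lambda_\ell(y)$ has the same spin at $y$ under all boundary conditions. By monotonicity and Lemma 2.1, this fails with probability at most $Ce^{-c_0\ell}$.

Suppose that all sites $y$ at distance $\ell+1$ from $x$ are $\ell$-rigid. In any region containing $\Lambda_{2\ell+1}(x)$, both $\tau^\pm$ are optimal in each of these boxes $\Lambda_\ell(y)$, so their spins on this sphere are prescribed. Consequently
$$A_x\subset\Lambda_\ell(x),\quad\text{and }(A_x,\hat h_x,B_x)\text{ is the same in all regions containing }\Lambda_{2\ell+1}(x).\tag{2.4}$$
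Thus the triple at the origin almost surely stabilizes as the box increases to $\mathbb Z^d$, and the limit has $\mathbb E|A_0|<\infty$.

**Definition 2.3** (The constant $\kappa$). Let $\min A_0$ be the lexicographically smallest site of $A_0$. Using the limiting triple, set for $B\ge0$
$$\nu(B)=\mathbb E\big[\varphi(\hat h_0)\,\mathbf 1\{\min A_0=0,\ B_0\ge B\}\big],\qquad a(B)=\frac{\pi^2}{12}\nu(B),\qquad \kappa=2\sup_{B>0}\sqrt{Ba(B)} .$$
We write $a=a(0)$.

By (2.3), $B\nu(B)\le4dJ\,\mathbb E|A_0|$, so $\kappa<\infty$. To see that $\kappa>0$, let $y=(1,0,\dots,0)$. With positive probability $h_y+(2d-1)J\in[J/4,J/2]$ and all fields on $\partial\{0,y\}$ exceed $2dJ$. On this event $A_0=\{0,y\}$ and $B_0\ge J$.

## 3. The low-energy landscape in terms of two-level systems

In this section $d\le2$. Fix $\ell=\Theta(\log N)$ with $Ce^{-c_0\ell}\le N^{-3}$, and put
$$\epsilon=N^{-0.4},\qquad b_0=\lceil\sqrt N/\log^3N\rceil .$$
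Let $e_x=2|h_x-\hat h_x|$. This is the least value of $R(\sigma)$ with $x\in D(\sigma)$. It is attained at $D(\sigma)=A_x$, so $A_x$ is connected.

Call $x$ *soft* if $e_x\le\epsilon$. Call an edge *ambiguous* if the configurations with $R\le\epsilon$ show at least three different spin patterns on its endpoints. Let $K_1,\dots,K_m$ be those connected components of the set of soft sites that contain no ambiguous edge, and put $\epsilon_i=e(K_i)$. These sets are disjoint and non-adjacent.

A *core* is a configuration $\omega$ such that no component of $D(\omega)$ is one of the $K_i$. Let $I(\omega)$ be the set of $i$ for which $D(\omega)$ avoids $K_i\cup\partial K_i$. Every configuration can be written uniquely as $(\omega,\xi)$, where $\omega$ is a core and $\xi\in\{0,1\}^{I(\omega)}$ says which $K_i$ are flipped. Moreover,
$$R(\omega,\xi)=R(\omega)+\sum_i\xi_i\epsilon_i .$$
We set $\xi_i=0$ for $i\notin I(\omega)$.

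**Lemma 3.1** (Product structure). *Let $\mathcal B\subset[0,\infty)$ be a deterministic set of at most $N$ numbers that contains $0$. W.h.p. the following hold.*

1. *We have $m\le CN^{0.6}$, $\epsilon_i\le\epsilon$ and $|K_i|\le C\log^2N$. There are numbers $\Gamma_i\in[0,C\log^2N]$ such that the least value of $\max R$, over paths that start at $\sigma^*$ and reverse $K_i$ by flips inside $K_i$, lies in $[\Gamma_i,\Gamma_i+\epsilon]$.*
2. *For every $\sigma$ and $i$, $e(D(\sigma)\cap K_i)\le R(\sigma)$.*
3. *Every core has $|D(\omega)|\le N^{0.41}(1+R(\omega))$. At most $\exp\{N^{0.42}(1+r)\}$ cores have $R\le r$.*
4. *Uniformly in $b\ge b_0$ and $B\in\mathcal B$,*
$$\sum_{i:\,\Gamma_i\ge B}\log(1+e^{-b\epsilon_i})=\frac{a(B)N}{b}+O(N^{0.4}),\qquad\log Z_b=\frac{aN}b+O(N^{0.42}).$$

### 3.1. Proof of Lemma 3.1

W.h.p. every site is $\ell$-rigid, so (2.4) holds at every $x$. We work on this event.

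We first bound the number of ambiguous edges, by a two-site version of the isolation argument of Mulmuley, Vazirani and Vazirani (1987). Condition on all fields except those at the endpoints $x,y$ of an edge. The least energy with pattern $(s,s')$ is a constant minus $sh_x+s'h_y$. Among any three patterns, one differs from a second only at $x$ and from the third only at $y$. If the three energies are within $\epsilon$ of each other, then $h_x$ and $h_y$ both lie in prescribed intervals of length $\epsilon$. An edge is therefore ambiguous with probability at most $4\varphi(0)^2\epsilon^2\le\epsilon^2$.

Observe next that if a configuration with $R\le\epsilon$ flips exactly one end of an edge joining two soft sites, then that edge is ambiguous. For soft $x$, the set $A_x$ consists of soft sites. So either $A_x$ is the whole soft component of $x$, or an ambiguous edge of that component leaves $A_x$. This has three consequences.

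- $A_x=K_i$ for every $x\in K_i$.
- Every non-empty proper subset $A$ of $K_i$ has $e(A)>\epsilon$.
- Every soft site outside $\bigcup_iK_i$ is within distance $\ell+1$ of an ambiguous edge. Call such sites *exceptional*. By Markov's inequality, w.h.p. there are at most $N^{0.3}$ of them.

*Item (1).* Let $x_i$ be the lexicographically smallest site of $K_i$, in local coordinates, and put $\Gamma_i=B_{x_i}$. Replacing $h_{x_i}$ by $\hat h_{x_i}$ lowers each energy, measured from $\sigma^*$, by $0$ or by $\epsilon_i$. With (2.3) and (2.4), this gives item (1) apart from the bound on $m$, which will follow from (3.1).

*Item (2).* Take $\tau^\pm$ at the site $x_i$. The ferromagnetic energy satisfies
$$U(\sigma\wedge\tau)+U(\sigma\vee\tau)\le U(\sigma)+U(\tau).$$
Since $\sigma\vee\tau^+$ has a plus at $x_i$, its energy is at least $U(\tau^+)$. Thus $U(\sigma\wedge\tau^+)\le U(\sigma)$, and likewise $U(\sigma\vee\tau^-)\le U(\sigma)$. Taking $\sigma=\tau^-$ and using uniqueness gives $\tau^-\le\tau^+$. One of $\tau^\pm$ is $\sigma^*$. Hence $(\sigma\wedge\tau^+)\vee\tau^-$ equals $\sigma$ on $K_i$ and $\sigma^*$ elsewhere, and its energy is at most $U(\sigma)$.

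*Item (3).* Let $S\subset D(\sigma)$ have mutual distances greater than $2\ell+1$, and treat its sites $x$ in turn. Optimize the configuration in $\Lambda_{2\ell+1}(x)\setminus\{x\}$. By rigidity it now equals $\sigma^*$ at distance $\ell+1$ from $x$. Erase the component of the disagreement set that contains $x$. This lowers the energy by at least $e_x$, and the other sites of $S$ have not been touched. Hence $R(\sigma)\ge\sum_{x\in S}e_x$.

The torus splits into $C\ell^d$ sets with this separation. It follows that $D(\sigma)$ contains at most $C\ell^dR(\sigma)/\epsilon$ sites that are not soft.

Suppose that $\omega$ is a core and that $D(\omega)$ meets $K_i$. Then $D(\omega)$ either contains a site of $\partial K_i$, which is not soft, or has a component that is a proper subset of $K_i$, which costs more than $\epsilon$. So at most $C\ell^dR(\omega)/\epsilon$ of the $K_i$ are met. Adding the exceptional sites gives
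$$|D(\omega)|\le N^{0.3}+C\ell^{2d}R(\omega)/\epsilon .$$
Item (3) follows, since the torus has at most $(N+1)^k$ subsets of size at most $k$.

*Item (4).* For $s\le\epsilon$, let $Y_x$ indicate that the triple computed in $\Lambda_{2\ell+1}(x)$ has $\min A_x=x$, $B_x\ge B$ and $2|h_x-\hat h_x|\le s$. Integrating over $h_x$ and using (2.4),
$$\mathbb EY_x=s\nu(B)+O(s^2+N^{-2}).$$
The $Y_x$ split into $C\ell^d$ classes of independent variables. The sum over each class has mean at most $N^{0.6}$. By Bernstein's inequality it deviates from its mean by $N^{0.35}$ with probability at most $2e^{-N^{0.1}/C}$.

Up to the exceptional sites, $\sum_xY_x$ equals $\mathcal N(s,B)=\#\{i:\epsilon_i\le s,\ \Gamma_i\ge B\}$. Take a union bound over $B\in\mathcal B$ and over a grid in $s$ of mesh at most $1/N$. By monotonicity in $s$, w.h.p.
$$|\mathcal N(s,B)-\nu(B)Ns|\le N^{0.4}\qquad\text{for all }s\le\epsilon,\ B\in\mathcal B.\tag{3.1}$$

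The sum in item (4) equals $\int_0^\infty\mathcal N(s\wedge\epsilon,B)\,b(1+e^{bs})^{-1}ds$. Its asymptotics follow from (3.1), from $\int_0^\infty u(1+e^u)^{-1}du=\pi^2/12$, and from $b_0\epsilon\ge N^{0.09}$. Finally, by item (3),
$$1\le\frac{Z_b}{\prod_i(1+e^{-b\epsilon_i})}\le\sum_{\omega\text{ core}}e^{-bR(\omega)}\le\sum_{k\ge0}e^{N^{0.42}(2+k)-b_0k}\le2e^{2N^{0.42}}.\qquad∎$$

## 4. Constant penalty

Put $r_0=aN/b_0^2=O(\log^6N)$, and define
$$\Psi(r)=\inf_{b\ge b_0}\Big(br+\frac{aN}b\Big)=\begin{cases}2\sqrt{aNr},&r\le r_0,\\ b_0r+aN/b_0,&r\ge r_0,\end{cases}\qquad\Phi_*(r)=\min\{\beta r,\ \Psi(r)+N^{0.46}\}.$$
The function $\Phi_*$ is increasing and concave, and equals $\beta r$ near $0$. A mollification that changes it by less than $1/N$ has the form (2.1) and affects none of the estimates below, so we keep the same symbol for it. Choosing this landscape requires no information on the fields other than $\mathcal H_{\min}$, which Choi and Zhang also use to set $c$.

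**Theorem 4.1** (Optimal mixing time with a constant penalty). *Let $d\in\{1,2\}$, $J>0$ and $\beta/\sqrt N\to\infty$. For each fixed $\zeta>0$, w.h.p. the following hold.*

1. *(No transformation is faster.) For every non-decreasing $\Phi$, the MH chain for $\mu^\Phi$ has $t_{mix}\ge e^{(\kappa-\zeta)\sqrt N}$.*
2. *(The square-root landscape is optimal.) The MH chain for $\mu^{\Phi_*}$ has $t_{mix}\le e^{(\kappa+\zeta)\sqrt N}$.*

*In particular, $N^{-1/2}\log t_{const}\to\kappa$ in probability.*

**Remark 4.1.** On the curved part of $\Phi_*$, the denominator in (2.1) is proportional to $\sqrt{u-\mathcal H_{\min}}$. A square-root $f$ is among the examples in Choi (2020). Here it arises because $\Psi$ is the entropy at low energy. Thus $\mu^{\Phi_*}$ is a flat-histogram weight in the sense of Berg and Neuhaus (1992), up to factors $e^{o(\sqrt N)}$. Treating such a weight as a mixture of Gibbs measures follows Madras and Piccioni (1999).

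In both proofs we work on the event of Lemma 3.1.

### 4.1. Proof of Theorem 4.1, item (1)

Fix $B>0$ such that $a'=a(B)$ is positive and $2\sqrt{a'B}>\kappa-\zeta/2$. Take $\mathcal B=\{0,B\}$, and call $i$ *slow* if $\Gamma_i\ge B$. Fix $r_1>B$ so large that
$$(\sqrt a-\sqrt{a-a'})\sqrt{r_1}\ge\sqrt{a'B}.\tag{4.1}$$

We need two counting estimates. The first is that, uniformly in $r\in[B,r_1]$,
$$\#\{\sigma:R(\sigma)\le r\}\ge\exp\{2\sqrt{aNr}-o(\sqrt N)\}.\tag{4.2}$$
For fixed $u>0$ we have $N^{-1/2}\log Z_{u\sqrt N}\to a/u$. The limit is differentiable in $u$, so Chernoff's bound gives $\mu_{u\sqrt N}(|R-a/u^2|\le\theta)\to1$ for each $\theta>0$. Every configuration in this window has mass at most $\exp\{-(2a/u-u\theta-o(1))\sqrt N\}$. Choose $u$ with $a/u^2=r-\theta$ and let $\theta\downarrow0$. This proves (4.2) for each $r$, and monotonicity in $r$ gives uniformity.

The second is that, uniformly in $0\le y\le r\le r_1$,
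$$\#\{(\omega,\xi):R(\omega,\xi)\le r,\ R(\omega)\ge y,\ \xi_i=0\text{ for slow }i\}\le\exp\{2\sqrt{(a-a')N(r-y)}+o(\sqrt N)\}.\tag{4.3}$$
There are $e^{o(\sqrt N)}$ choices of $\omega$, by Lemma 3.1(3). For each $b\ge b_0$, the number of choices of $\xi$ is at most
$$e^{b(r-y)}\prod_{i\text{ not slow}}(1+e^{-b\epsilon_i})=\exp\{b(r-y)+(a-a')N/b+O(N^{0.4})\}.$$
Take $b=b_0+\sqrt{(a-a')N/(r-y)}$, or let $b\to\infty$ if $r=y$.

We now construct a cut that does not depend on $\Phi$. For slow $i$, let $\mathcal V_i$ be the family of subsets of $K_i$ that can be reached from $\emptyset$ by adding or removing one site at a time while keeping $e<B$. By Lemma 3.1(1), $K_i\notin\mathcal V_i$. Put
$$\mathcal S=\{\sigma:\ R(\sigma)\le r_1,\ \ D(\sigma)\cap K_i\in\mathcal V_i\text{ for all slow }i\}.$$
Let $M(r)$ be the number of $\sigma\notin\mathcal S$ with $R(\sigma)\le r$. Let $W(r)$ be the number of neighbouring pairs $\sigma\in\mathcal S$, $\sigma'\notin\mathcal S$ with both energies at most $r$. We claim that, uniformly in $r\ge0$,
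$$W(r)\le e^{-2\sqrt{a'BN}+o(\sqrt N)}M(r).\tag{4.4}$$

Configurations in $\mathcal S$ have $\xi_i=0$ for all slow $i$. So (4.2), and (4.3) with $y=0$, give $M(r)\ge\exp\{2\sqrt{aNr}-o(\sqrt N)\}$ on $[B,r_1]$.

Consider a pair counted by $W(r)$ with $r\le r_1$. The flip takes place in some slow $K_i$ and leaves $\mathcal V_i$, so $e(D(\sigma')\cap K_i)\ge B$. In particular $D(\sigma')\cap K_i\neq K_i$, because $\epsilon_i<B$. Writing $\sigma'=(\omega',\xi')$, we see that $\xi'_j=0$ for all slow $j$, and that $\omega'=\sigma'$ on $K_i$. Lemma 3.1(2) then gives $R(\omega')\ge B$.

Thus $W(r)=0$ for $r<B$. For $B\le r\le r_1$, $W(r)$ is at most $N$ times the count (4.3) with $y=B$. In this range (4.4) follows from the Cauchy–Schwarz inequality
$$\sqrt{ar}\ge\sqrt{a'B}+\sqrt{(a-a')(r-B)} .$$
For $r>r_1$ it follows from $W(r)\le N|\mathcal S|$, $M(r)\ge M(r_1)$, (4.3) with $y=0$, and (4.1).

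Now let $\Phi$ be non-decreasing. There is a positive measure $\chi$ with $\mu^\Phi(\sigma)=\int\mathbf 1\{R(\sigma)\le r\}\,\chi(dr)$. Then $\mathcal E_{\mu^\Phi}(\mathbf 1_{\mathcal S})=\int W\,d\chi$ and $\mu^\Phi(\mathcal S^c)=\int M\,d\chi$. Since $\sigma^*\in\mathcal S$, (4.4) yields
$$\operatorname{gap}\cdot\mu^\Phi(\sigma^*)\le e^{-2\sqrt{a'BN}+o(\sqrt N)}.\tag{4.5}$$

Suppose that at time $t$ the chain is within $1/10$ of $\mu_\beta$ from every starting state. By (2.2), $t\ge1/\operatorname{gap}$. Averaging over a stationary start gives $\|\mu^\Phi-\mu_\beta\|_{TV}\le1/10$.

Let $s=\operatorname{Ent}(\mu_\beta)$. By Lemma 2.2, $s/\sqrt N\to0$ in probability. The set $\{\sigma:\mu_\beta(\sigma)\ge e^{-4s}\}$ has at most $e^{4s}$ elements, and it has $\mu_\beta$-mass at least $3/4$ by Markov's inequality. Since $\mu^\Phi$ is largest at $\sigma^*$, we get $\mu^\Phi(\sigma^*)\ge\frac12e^{-4s}$. Together with (4.5), this proves item (1). ∎

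### 4.2. Proof of Theorem 4.1, item (2)

Let $\mathcal G$ be the set of integers in $[b_0,N^{0.55}]$. Let $\mathcal B$ consist of $0$ and the numbers
$$\theta_b=\frac{\kappa\sqrt N}{2(b+1)},\qquad b\in\mathcal G.$$
We write $X\lesssim Y$ for $X\le e^{o(\sqrt N)}Y$ with a uniform error term, and $X\approx Y$ if also $Y\lesssim X$. Put $\rho=\mu^{\Phi_*}$.

*The bias.* Cap the minimizer in the definition of $\Psi$ at $N^{0.55}$ and round it down. Lemma 3.1(4) then gives
$$\max_{b\in\mathcal G}\mu_b(\sigma)=\exp\{-\Psi(R(\sigma))+O(N^{0.45})\}.$$
Consequently
$$0\le\sum_\sigma\big(e^{-\Phi_*(R(\sigma))}-e^{-\beta R(\sigma)}\big)\le|\mathcal G|\,e^{O(N^{0.45})-N^{0.46}}=o(1).$$
The terms are non-negative and $Z_\beta\ge1$, so $\|\rho-\mu_\beta\|_{TV}=o(1)$.

Also $-aN/\beta\le\Phi_*-\Psi\le N^{0.46}$, and therefore
$$\rho\approx\max_{b\in\mathcal G}\mu_b,\qquad\rho\approx\mu_{b_0}\text{ on }\{R\ge r_0\},\qquad\mathcal E_{\mu_b}\lesssim\mathcal E_\rho\text{ for }b\in\mathcal G.\tag{4.6}$$

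*Reduction to one core.* W.h.p. $\log(1/\min\rho)\le N^2$. By (2.2) it suffices to prove
$$\rho(F^2)\lesssim e^{\kappa\sqrt N}\mathcal E_\rho(F)\qquad\text{whenever }\mu_{b_0}(F)=0.$$
Since $b_0\log^dN=o(\sqrt N)$, Lemma 2.3 gives w.h.p.
$$\mu_{b_0}(F^2)\lesssim\mathcal E_\rho(F).\tag{4.7}$$
This controls the part of $\rho(F^2)$ where $R\ge r_0$.

Only $e^{o(\sqrt N)}$ cores have $R(\omega)\le r_0$. So it is enough to fix one such core and one $b'\in\mathcal G$, and to bound $\sum_\xi\mu_{b'}(\omega,\xi)F(\omega,\xi)^2$.

Let $P_b$ be the product law on $\{0,1\}^{I(\omega)}$ with $P_b(\xi)\propto e^{-b\sum\xi_i\epsilon_i}$. At most $(2d+1)|D(\omega)|=o(\sqrt N)$ indices are missing from $I(\omega)$. Hence Lemma 3.1(4) gives
$$\mu_b(\omega,\xi)\approx e^{-bR(\omega)}P_b(\xi),\qquad b\in\mathcal G.\tag{4.8}$$
Put $w=e^{-b'R(\omega)}$ and regard $F$ as a function of $\xi$. We must show that
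$$wP_{b'}(F^2)\lesssim e^{\kappa\sqrt N}\mathcal E_\rho(F).\tag{4.9}$$

*Reversing one system.* Let $\nabla_iF$ be the change in $F$ when $\xi_i$ goes from $0$ to $1$. For each $\xi$ with $\xi_i=0$, follow a shortest optimal path from Lemma 3.1(1). It has at most $2^{|K_i|}=e^{o(\sqrt N)}$ steps. The spins on $\partial K_i$ are those of $\sigma^*$, so the path raises the energy by at most $\Gamma_i+\epsilon$. Paths for different $\xi$ are disjoint, $P_b(\xi_i=0)\ge1/2$, and $b\epsilon=o(\sqrt N)$. The Cauchy–Schwarz inequality along the paths, with (4.6) and (4.8), gives
$$wP_b\big((\nabla_iF)^2\big)\lesssim e^{b\Gamma_i}\mathcal E_\rho(F)\qquad\text{for }b\in\mathcal G,\ b\le b'.\tag{4.10}$$

*Heating the systems in the order of their barriers.* Start from $\xi\sim P_{b'}$ and perform stages $b=b'-1,\dots,b_0$. In stage $b$ resample, one at a time and from its $P_b$-marginal, each coordinate with $b\Gamma_i\le\kappa\sqrt N/2$. There are at most $N^2$ steps in all. Since $b_0\max_i\Gamma_i=o(\sqrt N)$, the final law is $P_{b_0}$.

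At any moment of stage $b$, the law $Q$ of $\xi$ is a product in which each coordinate has some inverse temperature $s\ge b$. The density of that coordinate with respect to its $P_b$-marginal is at most
$$\frac{1+e^{-b\epsilon_i}}{1+e^{-s\epsilon_i}}.$$
If $\Gamma_i<\theta_b$, then $s\le b+1$ and this ratio is at most $e^{\epsilon_i}$. Otherwise it is at most $1+e^{-b\epsilon_i}$. We have $\sum_i\epsilon_i=O(N^{0.2})$, and $a(\theta_b)\le\kappa^2/(4\theta_b)$ by the definition of $\kappa$. So Lemma 3.1(4) gives
$$Q\lesssim e^{a(\theta_b)N/b}P_b\lesssim e^{\kappa\sqrt N/2}P_b .$$

A step that resamples coordinate $i$ changes $F$ by at most $|\nabla_iF|$. By (4.10) and $b\Gamma_i\le\kappa\sqrt N/2$, the mean square change in each step is $\lesssim w^{-1}e^{\kappa\sqrt N}\mathcal E_\rho(F)$. At the end, $wP_{b_0}(F^2)\lesssim\mu_{b_0}(F^2)\lesssim\mathcal E_\rho(F)$, by (4.8) and (4.7). The triangle inequality in $L^2$ over the at most $N^2$ steps proves (4.9). ∎

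## 5. Time-dependent penalty

When the parameters vary there is no stationary law, and the cut of Section 4 no longer bounds the running time. What remains is that $f$ is non-decreasing. At current energy $r$, a move that raises $U$ by $\Delta\ge0$ is accepted with probability $e^{\Phi(r)-\Phi(r+\Delta)}$. This is log-convex in $\Delta$, and we use nothing else.

**Definition 5.1** (Admissible process). An *acceptance function* is a non-increasing $q:\mathbb R\to(0,1]$ that equals $1$ on $(-\infty,0]$ and is log-convex on $[0,\infty)$. A single-flip process is *admissible* if, for some predictable random acceptance functions $q_t$, each flip that changes $U$ by $\Delta$ has intensity $q_t(\Delta)$.

Every algorithm in Definition 2.2 is admissible.

**Theorem 5.1** (Lower bound for all annealing rules). *Let $d\ge1$, $J>0$ and $\beta\to\infty$. For each $\theta>0$ there is $c_\theta>0$ such that, for large $N$, the following holds with probability at least $1-\theta$.*

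*There is a set $\mathcal R$ with $\mu_\beta(\mathcal R)\ge9/10$ such that every admissible process started from the uniform law visits $\mathcal R$ before time $e^{c_\theta(\beta\wedge\sqrt N)}$ with probability at most $1/10$. In particular,*
$$t_{adapt}\ge e^{c_\theta(\beta\wedge\sqrt N)}.$$

**Remark 5.1.** Until $\mathcal R$ is visited, the self-normalized estimator of $\mu_\beta(\mathcal R)$ equals zero, whatever its weights. So it needs the same time to reach even constant accuracy.

We prove the theorem using two-level systems with two spins. The difficulty is that their barriers differ. They flip on very different time scales, and a controller might hope to fix them one group after another. We exclude this with an exponential drift argument in the spirit of Hajek (1982), applied at once to all initial segments of the systems in the order of their barriers.

### 5.1. Three lemmas

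Let $L$ be large, and set
$$\gamma=\tfrac1{48},\qquad\eta=2e^{-L},\qquad T=\gamma/\eta,\qquad\delta=\frac J{8L}.$$

**Lemma 5.1.** *For every acceptance function $q$, the function $\bar q=q+\eta$ satisfies*
$$\bar q(s)\le e^{L(s'-s)/J}\,\bar q(s')\qquad\text{for }J\le s\le s'.$$
*In particular $q(s+5\delta)\ge\bar q(s)/2-\eta$ for $s\ge J$.*

**Proof.** A sum of log-convex functions is log-convex. So $\log\bar q$ is convex on $[0,\infty)$, and it decreases by at most $\log(2/\eta)=L$ in total. Its slope beyond $J$ is therefore at least $-L/J$. The last claim uses $e^{5/8}<2$. ∎

For adjacent sites $x,y$, put $g_x=h_x+(2d-1)J$ and $g_y=h_y+(2d-1)J$. Call the pair a *dimer* if all fields on $\partial\{x,y\}$ exceed $2dJ$ and
$$g_y\in[J/4,J/2],\qquad g_x+g_y\in[\delta,2\delta].$$
Then $g_x\in[-J/2,0]$. The *barrier* of the dimer is $B=2J-2g_y\in[J,3J/2]$. Its *state* is
$$z=(6+\sigma_x+\sigma_y)/8\in\{\tfrac12,\tfrac34,1\}.$$

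Fix $\lfloor n/5\rfloor^d$ candidate pairs whose closed neighbourhoods are disjoint. There is a constant $p>0$ such that, for every interval $I\subset[J,3J/2]$, each candidate is a dimer with $B\in I$ with probability at least $p\delta|I|$. The candidates are independent.

**Lemma 5.2.** *Let $\mathcal L$ be the generator with acceptance function $q$. Whatever the spins outside a dimer,*
$$\mathcal Lz\le-\tfrac14q(B+4\delta)\ \text{ if }z=1,\qquad\mathcal Lz\le0\ \text{ if }z=\tfrac34,\qquad\mathcal Lz\le\tfrac12q(B)\ \text{ if }z=\tfrac12 .$$
*If $z<1$, then setting the dimer and its boundary to $+1$ lowers $U$ by at least $2\delta$.*

**Proof.** The field on $x$, including that from its neighbours other than $y$, is at most $g_x$. The same holds for $y$ with $g_y$.

From $++$, flipping $x$ costs at most $2J+2g_x\le B+4\delta$. From $--$, either flip costs at least $2J-2g_y=B$. From a mixed state, flipping the plus spin costs at most $-2J+2g_y<0$, so it has rate one, while the other flip has rate at most one.

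For the last claim, setting a boundary spin to $+1$ never raises $U$. Once the boundary is plus, the state $--$ lies $2(g_x+g_y)\ge2\delta$ above $++$, and the mixed states lie at least $J$ above it. ∎

**Lemma 5.3.** *Let $0<\lambda_i\le\lambda_{i+1}\le(1+\gamma^2)\lambda_i$ for $1\le i<k$. For all real $S_1,\dots,S_k$, with $S_0=0$,*
$$-\sum_{j=1}^ke^{S_j}\sum_{i=1}^j\lambda_i(S_i-S_{i-1}+2\gamma)\le\lambda_1/\gamma .$$

**Proof.** Put $d_0=\lambda_1$ and $d_l=\lambda_{l+1}-\lambda_l$ for $l\ge1$. The inner sum equals $\sum_{l<j}d_l\,(S_j-S_l+2\gamma(j-l))$. Since $u\le e^u$ and $j-l\ge1$,
$$-e^{S_j}\big(S_j-S_l+2\gamma(j-l)\big)\le e^{S_l-\gamma(j-l)}-\gamma e^{S_j}.$$
Multiply by $d_l$ and sum over $l<j$, using $\sum_{r\ge1}e^{-\gamma r}\le1/\gamma$ and $\sum_{l<j}d_l=\lambda_j$. The left side of the lemma is then at most
$$\frac1\gamma\sum_{l=0}^{k-1}d_le^{S_l}-\gamma\sum_{j=1}^k\lambda_je^{S_j}.$$
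As $d_l\le\gamma^2\lambda_l$ for $l\ge1$, this is at most $d_0/\gamma$. ∎

### 5.2. Proof of Theorem 5.1

Take $L=c_2(\beta\wedge\sqrt N)$ and $k=\lfloor c_1N/L\rfloor$. We first choose $c_1$, and then choose $c_2$ small in terms of $c_1$ and $\theta$. In particular $k/L$ can be made larger than any given constant.

*Selecting dimers.* Put $s_i=3J/2-iJ/(2k)$, and call $[s_i,s_{i-1})$ the $i$th *slot*, for $1\le i\le k$. A slot is *empty* if no candidate is a dimer with its barrier in that slot. A given set of at least $\gamma k/4$ slots is empty with probability at most $e^{-N/(CL)}$. There are at most $2^k$ such sets. So, for small $c_1$, w.h.p. fewer than $\gamma k/4$ slots are empty.

Choose one dimer in each non-empty slot, and let $z_i$ be its state. For an empty slot put $z_i\equiv1/2$.

*The drift.* Fix an acceptance function and put $\lambda_i=\bar q(s_i)\le2$. By Lemma 5.1,
$$1\le\lambda_{i+1}/\lambda_i\le e^{L/(2k)}\le1+\gamma^2 .$$
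Slots have width at most $\delta$. So a dimer in slot $i$ has $q(B)\le\lambda_i$ and $q(B+4\delta)\ge\lambda_i/2-\eta$. By Lemma 5.2, the ratio $\mathcal Lz_i/z_i$ is at most $-\lambda_i/8+\eta/4$, $0$ and $\lambda_i$ in the states $1$, $\frac34$ and $\frac12$ respectively. In all cases, including empty slots,
$$\frac{\mathcal Lz_i}{z_i}\le-2\lambda_i(\log z_i+3\gamma)+\frac\eta4 .$$

Define
$$S_j=\sum_{i\le j}(\gamma+\log z_i),\qquad V=\sum_{j=1}^ke^{S_j}.$$
A flip changes at most one $z_i$, so $\mathcal Le^{S_j}=e^{S_j}\sum_{i\le j}\mathcal Lz_i/z_i$. Lemma 5.3 now gives
$$\mathcal LV\le192+\frac{\eta k}4V .$$

The function $V$ does not depend on $q$. Hence, for every admissible process,
$$e^{-\eta kt/4}V(X_t)+192(T-t)$$
is a non-negative supermartingale on $[0,T]$. Under the uniform law the $z_i$ are independent with means at most $3/4<e^{-\gamma}$, so $V(X_0)$ has mean at most $k$. Since $\eta T=\gamma$, the maximal inequality gives
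$$P\Big(\sup_{t\le T}V(X_t)\ge e^{\gamma k/2}\Big)\le(k+192T)e^{-\gamma k/4}.\tag{5.1}$$
The right side tends to zero, because $T\le e^L$ and $k/L$ is large.

*The missed set.* If $V<e^{\gamma k/2}$, then $S_k<\gamma k/2$, so more than $\gamma k/2$ slots have $z_i<1$. More than $\gamma k/4$ of them are non-empty. Repairing these dimers one by one with Lemma 5.2 shows that
$$R\ge\gamma k\delta/2\ge c_3N/L^2\ge\frac{c_3N}{c_2^2\beta^2},$$
where $c_3$ does not depend on $c_2$.

Let $\mathcal R=\{R<c_3N/(c_2\beta)^2\}$. By (5.1), it is visited before time $T=\frac\gamma2e^L$ with probability $o(1)$. By Lemma 2.2, $\mu_\beta(R)\le2N/(\theta\beta^2)$ with probability at least $1-\theta/2$. For small $c_2$, Markov's inequality then gives $\mu_\beta(\mathcal R)\ge9/10$.

Finally, an algorithm that is within $1/10$ of $\mu_\beta$ from every starting state is also within $1/10$ from the uniform law. This gives the bound on $t_{adapt}$, with $c_\theta=c_2/2$. ∎

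## 6. Applications

We now compare landscape modification with ordinary annealing. A modified landscape reacts to the current energy, and a predetermined temperature schedule does not. For this reason a single dimer already defeats such a schedule.

**Theorem 6.1** (Landscape modification against simulated annealing). *Let $J>0$ and $\beta\to\infty$. For each $\theta>0$ there is $c_\theta>0$ such that, for large $N$, the following hold with probability at least $1-\theta$.*

1. *(Temperature schedules.) In every dimension, $\log t_{SA}\ge c_\theta(\beta\wedge N)$.*
2. *(The gain beyond $\beta=\sqrt N$.) If $d\le2$ and $\beta/\sqrt N\to\infty$, then*
$$c_\theta\sqrt N\le\log t_{adapt}\le\log t_{const}\le(\kappa+\theta)\sqrt N .$$
3. *(At most a logarithmic gain in the exponent before it.) If $d\le2$ and $\beta\le\sqrt N$, then*
$$c_\theta\beta\le\log t_{adapt}\le C\beta\log^dN,$$
*and the upper bound is already met by $\alpha=0$.*

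**Remark 6.1** (On the polynomial bounds). Theorem 5.3 of Choi and Zhang (2021) is stated for a general Hamiltonian. Its spectral gap hypothesis holds here by the proof of their Lemma 6.1. It would give a mixing time polynomial in $\beta$ and $N$, which Theorem 5.1 excludes at $\beta=N$. Their proof applies the Poincaré inequality to a quantity $u_t$ that measures the distance to $\mu$, whereas that inequality controls the distance to the current stationary law. Theorem 5.1 shows that no other choice of $f$, $c$ or schedule restores the conclusion. It likewise excludes the general polynomial bound in Theorem 3.1(4) of Choi (2022).

**Remark 6.2** (What is left open). We do not determine whether time-dependent parameters can lower the constant $\kappa$. For $d\ge3$ we prove only the lower bounds of Theorems 5.1 and 6.1(1).

### 6.1. Proof of Theorem 6.1

Item (2) combines Theorems 4.1 and 5.1, and item (3) combines Theorem 5.1 with Lemma 2.3.

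For item (1), use the notation of Section 5.1 with $L=J(\beta\wedge N)/(8K)$, where $K$ is a large constant. Then $\delta=K/(\beta\wedge N)\ge K/N$. For $K$ large in terms of $\theta$, some candidate is a dimer with probability at least $1-\theta/2$. Fix such a dimer.

The repair map of Lemma 5.2 changes at most $4d$ given spins. Hence, for large $K$,
$$\mu_\beta(z<1)\le2^{4d}e^{-2\beta\delta}\le2^{4d}e^{-2K}\le0.05 .$$

For a predetermined schedule, $\lambda(t)=\bar q_t(B)$ does not depend on the trajectory. Lemmas 5.1 and 5.2 give, in each of the three states,
$$\mathcal L_tz\le\tfrac54\lambda(t)\big(\tfrac9{10}-z\big)+\tfrac\eta4 .$$
Start from the uniform law and let $y(t)$ be the mean of $z(X_t)$. Then $y(0)=3/4$, and $y'(t)\le\eta/4$ for almost every $t$ at which $y(t)\ge9/10$. Thus $y(t)\le9/10+\gamma/4$ for $t\le T$, and
$$P(z(X_t)<1)\ge2(1-y(t))>0.18 .$$
The total variation distance from $\mu_\beta$ therefore exceeds $1/10$ at all times up to $T=\frac\gamma2e^L$. ∎
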